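# Annealed Models Become Fragile Even When They Have Nothing Left to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Springer et al. (2025) found that longer pre-training can leave a model worse after weight noise or fine-tuning. Their theory attributes this to the extra features that a longer run learns. We ask whether any extra learning is needed, and prove that it is not. Suppose a network is invariant to rescaling a block of its weights, and is trained for $T$ steps with weight decay and a cosine schedule ending at zero. Under normalized SGD, the squared norm of the block ends at order $T^{-2/3}$. Our main technical result proves this upper bound for AdamW, with momentum and coordinatewise adaptivity, on every Morse–Bott loss with nondegenerate Gaussian gradient noise. Weight noise of any fixed size therefore ends up re-initializing the block. In a solvable model, the number of fine-tuning steps required grows as $T^{2/3}$, even with the best learning rate schedule. A rescaling that preserves the model's predictions removes both effects.

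## 1 Introduction

A better base model does not always give a better final model. Springer et al. (2025) showed that the damage done by a fixed modification of the weights grows with the pre-training budget, which they call *progressive sensitivity*. Eventually the damage outweighs the gains, which they call *catastrophic overtraining*. They conjectured that progressive sensitivity is universal, and left the role of the optimizer open.

In their theory, each newly learned feature is one more thing that a modification can damage. Sensitivity stops growing once the last feature is learned. Their theorems on overtraining concern the pre-training loss, although their experiments also show the *downstream* loss degrading after the learning rate is tuned.

This suggests a question. *If two runs learn the same function, can the longer one still be more fragile and harder to fine-tune?*

The answer lies in their experimental protocol. Each budget gets its own AdamW run, with weight decay and a cosine schedule. Every run ends at learning rate zero, so that the final rate cannot confound the comparison. We show that **annealing to zero does not remove this confounder.** The norm of a scale-invariant block stops following the schedule about $T^{2/3}$ steps before the end. It records the learning rate at that moment, which is smaller in longer runs.

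Our contributions are:

1. **A law for the final norm.** For a schedule that vanishes to order $p$, the squared norm is $O(T^{-p/(p+1)})$. We give the exact constant for normalized SGD and prove the bound for AdamW (Section 2).
2. **Overtraining without new features.** For every noise level, the perturbed loss returns to that of a re-initialized block. We also locate the best budget (Section 3.1).
3. **Harder fine-tuning after tuning.** In a normalized two-layer linear network, we prove matching upper and lower bounds on the number of fine-tuning steps (Section 3.2).

## 2 Longer annealing leaves smaller weights

### 2.1 Setup

Split the parameters as $\theta=(w,b)$, with $w\in\mathbb R^N$. We call $w$ a *normalized block* if replacing it by $cw$, for any $c>0$, leaves the model's function unchanged. Write $r=|w|$ and $u=w/r$.

Every pre-norm transformer with an untied output layer has such a block, if we neglect the stabilizer in its normalization layers. Take the embeddings together with all weights and biases that write to the residual stream. Scaling them scales the stream at every depth, and the stream is only read through a normalization.

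A run with budget $T$ makes the updates
$$w_{t+1}=(1-\lambda\eta_t)w_t-\eta_td_t,\qquad \eta_t=\eta\,s(t/T),\qquad 0\le t<T. \tag{1}$$
Here $d_t$ is the optimizer's direction. The peak rate $\eta$, the weight decay $\lambda$ and the shape $s$ are the same for all budgets. We assume $s(1-x)\sim\kappa x^p$ as $x\downarrow0$, and put
$$\nu=\frac p{p+1}.$$
Cosine decay has $\nu=2/3$, and linear decay has $\nu=1/2$.

### 2.2 Warm-up: normalized SGD

Normalized SGD takes $d_t$ to be the block's minibatch gradient, scaled to unit length. Scale invariance makes this vector orthogonal to $w_t$.

**Theorem 2.1** (Informal version of Theorem A.3). *For any architecture with a normalized block, and any data, normalized SGD ends with*
$$r_T^2\sim C_*T^{-\nu},\qquad C_*=\frac{\eta\kappa}{2\lambda}\Big(\frac{p+1}{2\lambda\eta\kappa}\Big)^{\nu}\,\Gamma(1+\nu).$$
*For SGD with norm clipping at 1, this is an upper bound.*

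For cosine decay the formula reads $r_T^2\approx0.80\,(\eta/\lambda)(\lambda\eta T)^{-2/3}$.

**Intuitive picture.** The squared norm relaxes toward $\eta_t/2\lambda$, which takes about $1/\lambda\eta_t$ steps. With $k$ steps left, $\eta_t$ is of order $(k/T)^p$. The norm freezes when relaxation would take longer than the remaining time. This happens at $k\asymp T^\nu$, where $\eta_t\asymp T^{-\nu}$.

With constant weight decay, changing the schedule does not avoid the shrinkage.

**Proposition 2.2.** *Run normalized SGD with any rates $0\le\eta_t<1/\lambda$. Suppose that, over some final stretch of the run, the angles between consecutive $u_t$ sum to $\Phi$ and none exceeds $\bar\varphi$. Then*
$$r_T\le\frac\pi\lambda\max\{1/\Phi,\ \bar\varphi\}.$$

The usual conditions for stochastic optimization to converge are small steps with a large sum. Here they force $r_T\to0$.

### 2.3 AdamW

Adam rescales each coordinate separately, so its update is not orthogonal to the weights. It can change $r^2$ by order $\eta_tr$ in a step, while weight decay removes only order $\eta_tr^2$. At small $r$, a persistent outward bias would therefore overwhelm the decay. We prove that the bias cannot persist.

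**Theorem 2.3** (Informal version of Theorem A.4). *Train a normalized block by AdamW with $\beta_1^2<\beta_2$, holding any other parameters fixed. Suppose the loss is Morse–Bott on the sphere and the gradient noise is Gaussian and nondegenerate. Then*
$$\mathbb E\,r_T^2=O(T^{-\nu}).$$

The loss may have saddles and manifolds of minima. The noise may be anisotropic and depend on the weights. We do not assume that training converges or reaches an equilibrium.

*Proof sketch.* We construct a modified norm $\mathcal N(w)=|w|\exp(Q(u)+RL(u))$ that the mean Adam update cannot increase. The function $Q$ cancels the first-order radial drift near every critical point. The remaining drift is $O(|\nabla L|^2)$, and the decrease of the loss $L$ pays for it. We then show that Adam's memory changes the drift of a truncated version of $\mathcal N^2$ by only $O(\eta_t^2)$ per step. This recovers the recursion of the warm-up as an inequality. ∎

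## 3 Catastrophic overtraining without new features

### 3.1 Gaussian perturbations

Springer et al. perturb a checkpoint by $\gamma\varepsilon$, where $\varepsilon$ is Gaussian with the covariance $\Sigma$ of the initialization. For a normalized block, only the ratio $\gamma/r_T$ matters.

**Theorem 3.1** (Informal version of Theorem A.7).

1. *In the setting of Theorem 2.1 or 2.3, the perturbed model is within total variation $O(T^{-\nu/2}/\gamma)$ of one whose block has been freshly initialized.*
2. *For normalized SGD on a nonconstant Morse–Bott loss, let $\mathcal E_T$ be the excess loss before perturbation. The excess loss after perturbation has order*
$$\mathcal E_T+\min\{1,\gamma^2T^\nu\}.$$
*For AdamW, it has at least the order of the second term.*

The Gaussian theorem of Springer et al. needs $\gamma$ to exceed a threshold set by the smallest feature. Here every $\gamma>0$ eventually erases everything stored in the block.

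> **Progressive sensitivity at a fixed function.** Under normalized SGD with cosine decay, once the model has converged, each doubling of the budget multiplies its sensitivity to small noise by $2^{2/3}\approx1.59$ asymptotically.

**Locating the inflection point.** If $\mathcal E_T\asymp T^{-\beta}$, the best budget for normalized SGD has order $\gamma^{-2/(\beta+\nu)}$. Larger perturbations bring it forward, as Springer et al. observed.

### 3.2 Fine-tuning with tuned learning rates

For Adam and normalized SGD, fine-tuning the block at rate $\alpha$ is equivalent to fine-tuning its unit-norm version at rate $\alpha/r_T$. One might hope to compensate by lowering $\alpha$. But this also slows the weights outside the block, which have not shrunk.

We make the conflict precise in a two-layer linear network with one normalized hidden unit:
$$f(x)=a\,\langle w,x\rangle/|w|,\qquad x\sim\mathsf N(0,I_N).$$
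The pre-training target is $\langle u^*,x\rangle$ for a unit vector $u^*$. The downstream target is $2\langle u^*,x\rangle$. As in Springer et al., the two tasks share a feature and disagree about its size. Fine-tuning uses normalized SGD on fresh examples, with one learning rate for both layers.

**Theorem 3.2** (Informal version of Theorem A.8). *Let $N\gg T^\nu$. The checkpoint with budget $T$ has pre-training loss $O(T^{-\nu})$, and needs order $T^\nu$ fine-tuning steps.*

1. *With at most $cT^\nu$ steps, every learning rate schedule leaves downstream loss at least $1/4$ with high probability.*
2. *With $K\gg T^\nu$ steps, a constant rate drives the downstream loss to zero.*
3. *If $w_T$ is first rescaled to unit norm, any $K\gg1$ suffices.*

*Proof sketch.* Moving $a$ by a constant in $K$ steps adds at least order $1/K$ to $|w|^2$. In high dimension, the added part is nearly orthogonal to $u^*$. It buries the pre-trained feature unless $1/K\lesssim r_T^2$. ∎

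For a large fixed $K$, a moderately trained checkpoint thus solves the downstream task, while a much longer run fails under every schedule. The two base models make almost identical predictions.

## 4 Related Work

**Catastrophic overtraining.** Rofin et al. (2026) give empirical evidence that learning rate decay sharpens a model and so increases forgetting. Watts et al. (2026) find that higher peak rates and shorter annealing reduce forgetting. We prove that annealing alone suffices, and explain why runs that all end at rate zero still differ.

**Weight decay and normalization.** The equilibrium of the weight norm goes back to van Laarhoven (2017), and was developed for SGD by Li et al. (2020) and Wan et al. (2021). For AdamW, Kosson et al. (2024) derive it in a random-walk model. Defazio (2025) gives an approximate derivation without momentum, using a norm weighted by the preconditioner. He also observes that the dynamics stop tracking equilibrium near the end of a run. Apte (2026) and Li et al. (2026) study the shrinkage of the norm and its effects on training.

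The recursion behind Theorem 2.1 is standard. We recall that Jianlin Su's 2025 blog posts solve a mean-field version for decaying schedules, so we do not claim the exponent as new. Xie and Li (2024) rigorously show that convergent AdamW runs satisfy $|w|_\infty\le1/\lambda$, a bound that does not shrink with $T$. To our knowledge, Theorem 2.3 is the first proof of the shrinkage for AdamW on a general class of losses.

**Scale and plasticity.** Dinh et al. (2017) showed that rescaling can change sharpness arbitrarily. Our results concern the scale that training selects. Lyle et al. (2024) link loss of plasticity to *growing* norms. The failure in Theorem 3.2 is a form of the feature distortion of Kumar et al. (2022).

**Techniques.** The freezing picture is the Kibble–Zurek argument (Zurek, 1985). The proof for AdamW uses the idea of a perturbed Lyapunov function (Kushner and Yin, 2003) and the resampling device of Wu (2005).

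## 5 Discussion

A longer run can be more fragile solely because of the scale at which it stores its function. This suggests a control for studies of overtraining: rescale the normalized blocks of all checkpoints to a common norm before modifying them. Any gap that remains has another cause.

We have run no experiments, and do not claim that this mechanism explains all observed overtraining. The nominal hyperparameters of Springer et al. put $\lambda\eta T$ between about $0.5$ and $15$, so their sweep only enters our asymptotic regime. Rescaling cannot explain sensitivity to scale-adapted quantization, which also grows with the budget (Watts et al., 2026). Weight decay also has benefits for plasticity that we do not model (Han et al., 2026).

Our results for normalized and clipped SGD cover arbitrary data and architectures with a normalized block. The AdamW theorem is one-sided, has dimension-dependent constants, and makes assumptions that we do not claim for transformers. Extending it to skewed gradient noise, and to jointly trained parameters outside the block, remains open.

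## References

- Apte (2026). Scale weight decay and train better. arXiv:2607.23777.
- Defazio (2025). Why gradients rapidly increase near the end of training. arXiv:2506.02285.
- Dinh, Pascanu, Bengio, Bengio (2017). Sharp minima can generalize for deep nets. ICML.
- Han, Bordt, Zhang, Kakade (2026). Weight decay improves language model plasticity. arXiv:2602.11137.
- Kosson, Messmer, Jaggi (2024). Rotational equilibrium. arXiv:2305.17212.
- Kumar, Raghunathan, Jones, Ma, Liang (2022). Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR.
- Kushner, Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications.*
- Li, Lyu, Arora (2020). Reconciling modern deep learning with traditional optimization analyses. NeurIPS.
- Li, Zhou, Xu (2026). Weight-norm criticality. arXiv:2607.21005.
- Lyle et al. (2024). Normalization and effective learning rates in reinforcement learning. NeurIPS.
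- Rofin, Varre, Flammarion (2026). (How) learning rates regulate catastrophic overtraining. arXiv:2604.13627.
- Springer et al. (2025). Overtrained language models are harder to fine-tune. arXiv:2503.19206.
- van Laarhoven (2017). L2 regularization versus batch and weight normalization. arXiv:1706.05350.
- Wan, Zhu, Zhang, Sun (2021). Spherical motion dynamics. NeurIPS.
- Watts, Li, Goyal, Springer, Raghunathan (2026). Sharpness-aware pretraining mitigates catastrophic forgetting. arXiv:2605.02105.
- Wu (2005). Nonlinear system theory: another look at dependence. PNAS.
- Xie, Li (2024). Implicit bias of AdamW. arXiv:2404.04454.
- Zurek (1985). Cosmological experiments in superfluid helium? Nature.

## A Omitted Proofs

### A.1 Formal Definitions and Assumptions

Throughout, $N\ge2$ and $w_0\neq0$ is fixed. Constants $c,C>0$ may change between lines and never depend on $t$ or $T$. We take $T$ large where needed.

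**Assumption A.1** (Schedule). We have $\lambda,\eta>0$ and $\lambda\eta<1$. The shape $s:[0,1]\to[0,1]$ satisfies $s(1-x)\sim\kappa x^p$ as $x\downarrow0$, with $\kappa,p>0$.

Put $\ell=T^\nu$, so that $\ell^{p+1}=T^p$. Counting from the end of the run, define
$$e_k=\eta_{T-k},\qquad \Pi_k=\prod_{j=1}^k(1-\lambda e_j)^2.$$
Assumption A.1 gives
$$\ell e_k\le C(k/\ell)^p\quad(k\le T),\qquad \ell e_k\ge c(k/\ell)^p\quad(k\le cT). \tag{2}$$

By *normalized SGD* we mean any sequence (1) with $|d_t|=1$ and $d_t\perp w_t$. If the gradient vanishes, any such direction may be used.

**Assumption A.2** (Loss and noise for AdamW). The loss $L$ is smooth on $\mathbb R^N\setminus\{0\}$, with $L(cw)=L(w)$ for $c>0$. The minibatch gradient is
$$g_t=G(u_t,\xi_t)/r_t,\qquad G(u,\xi)=\nabla L(u)+S(u)\xi,$$
where the $\xi_t\sim\mathsf N(0,I_n)$ are independent and $S$ is a smooth matrix function on the sphere. Let $\sigma_i(u)$ be the norm of row $i$ of $S(u)$.

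- **(a) Morse–Bott.** The critical set $\mathcal C$ of $L$ on the sphere is a finite disjoint union of compact submanifolds. At each of its points, the kernel of the spherical Hessian is the tangent space of $\mathcal C$.
- **(b) Nondegeneracy.** Each $\sigma_i$ is positive on $\mathcal C$, and $\partial_iL(u)=0$ wherever $\sigma_i(u)=0$.

Condition (b) holds if $S(u)$ has range $u^\perp$ and no coordinate axis is critical. Indeed, $\sigma_i$ then vanishes only on the $i$th axis, where $\partial_iL=0$ by scale invariance.

**AdamW.** We use the usual bias-corrected algorithm with $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and stabilizer zero. Gradient entries are clipped to $[-T,T]$, which guards against passes very close to the origin. We set $0/0=0$, and $g_t=0$ if $w_t=0$.

For a sequence $x=(x_k)_{k\ge0}$, define
$$\|x\|^2=(1-\beta_2)\sum_k\beta_2^kx_k^2,\qquad F(x)=\frac{(1-\beta_1)\sum_k\beta_1^kx_k}{\|x\|}.$$
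Let $x$ list the clipped values of $g_{t,i},g_{t-1,i},\dots,g_{0,i}$, followed by zeros. Then
$$d_{t,i}=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}\,F(x). \tag{3}$$
Since $\beta_1^2<\beta_2$, the numerator of $F$ is a bounded linear functional. So $|d_{t,i}|\le B$ for a constant $B$. Also, $F$ is a bounded linear function of $x/\|x\|$, which gives
$$|F(x)-F(y)|\le\frac{C\|x-y\|}{\|y\|},\qquad \|DF(x)\|\le\frac C{\|x\|},\qquad \|DF(x)-DF(y)\|\le\frac{C\|x-y\|}{\min(\|x\|,\|y\|)^2}. \tag{4}$$

Finally, let $\psi(\mu)=\mathbb EF((\mu+\zeta_k)_k)$ for independent standard normals $\zeta_k$. Where $\sigma_i>0$, the mean update at frozen weights is
$$h_i(u)=\psi\big(\partial_iL(u)/\sigma_i(u)\big).$$
Elsewhere we set $h_i=0$.

### A.2 Formal Statement and Proof of Theorem 2.1

**Theorem A.3.** *Under Assumption A.1, normalized SGD satisfies $T^\nu r_T^2\to C_*$. If $d_t\perp w_t$ and $|d_t|\le1$, then $\limsup T^\nu r_T^2\le C_*$, uniformly over such updates.*

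*Proof.* Orthogonality gives $r_{t+1}^2=(1-\lambda\eta_t)^2r_t^2+\eta_t^2|d_t|^2$. Hence
$$r_T^2=\Pi_Tr_0^2+\sum_{k=1}^Te_k^2\,\Pi_{k-1}\,|d_{T-k}|^2.$$
By Lemma A.12, the first term is $O(e^{-cT})$ and $\ell\sum_ke_k^2\Pi_{k-1}\to C_*$. ∎

*Proof of Proposition 2.2.* The angle $\varphi_t$ of step $t$ satisfies
$$\sin\varphi_t=\eta_t/r_{t+1},\qquad \cos\varphi_t=(1-\lambda\eta_t)r_t/r_{t+1}>0.$$
So we may assume $\bar\varphi\le\pi/2$. With $q_t=1/r_t$, these identities give
$$q_{t+1}=q_t\cos\varphi_t+\lambda\sin\varphi_t=q_t+\sin\varphi_t\big(\lambda-q_t\tan(\varphi_t/2)\big).$$
Let $\bar q=\frac\lambda2\cot(\bar\varphi/2)$, which is at least $\lambda/(\pi\bar\varphi)$. Within the final stretch, if $q_t\le\bar q$, then $q$ increases by at least $\frac\lambda2\sin\varphi_t\ge\lambda\varphi_t/\pi$. If $q_t\ge\bar q$, then $q_{t+1}\ge\bar q$, because the recursion is increasing in $q_t$. Thus $q_T\ge\min\{\lambda\Phi/\pi,\bar q\}$. ∎

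### A.3 Formal Statement and Proof of Theorem 2.3

**Theorem A.4.** *Under Assumptions A.1 and A.2, AdamW satisfies $\mathbb E\,r_T^2\le CT^{-\nu}$.*

*Proof.* Since $|d_{t,i}|\le B$, equation (1) gives $r_t\le\max\{r_0,B\sqrt N/\lambda\}$ and $|w_{t+1}-w_t|\le C\eta_t$.

Put $\rho=\ell^{-1/2}$ and $k_T=\lceil\ell\log T\rceil$. Take $\mathcal N$ and $\chi_i$ from Lemma A.5, and define
$$\Psi(w)=(\mathcal N(w)-\rho)_+^2,\qquad A_i(w)=\chi_i(u)\,\partial_i\Psi(w).$$
Homogeneity gives $\mathcal N\asymp r$, $|\nabla\mathcal N|\le C$ and $|\nabla^2\mathcal N|\le C/r$. So $\nabla\Psi$ and $A_i$ are Lipschitz on $\mathbb R^N$, with constants independent of $T$. Also,
$$\langle\nabla\Psi,w\rangle=2(\mathcal N-\rho)_+\,\mathcal N\ge2\Psi.$$
Taylor's theorem therefore gives
$$\Psi(w_{t+1})\le(1-\lambda\eta_t)^2\Psi(w_t)-\eta_t\langle\nabla\Psi(w_t),d_t\rangle+C\eta_t^2.$$

The vector $\nabla\Psi(w)$ is a nonnegative multiple of $\nabla\mathcal N(u)$. By Lemma A.5 and the bound $|d_{t,i}|\le B$,
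$$\langle\nabla\Psi(w_t),d_t\rangle\ge\sum_iA_i(w_t)\big(d_{t,i}-h_i(u_t)\big).$$
By Lemma A.6, the right side has expectation at least $-C\eta_t$ when $t\ge T-k_T$. For these $t$,
$$\mathbb E\Psi(w_{t+1})\le(1-\lambda\eta_t)^2\,\mathbb E\Psi(w_t)+C\eta_t^2.$$
Unrolling and applying Lemma A.12,
$$\mathbb E\Psi(w_T)\le C\Pi_{k_T}+C\sum_ke_k^2\Pi_{k-1}\le Ce^{-c(\log T)^{p+1}}+C/\ell\le C/\ell.$$
The result follows from $r^2\le C(\Psi+\rho^2)$. ∎

**Lemma A.5** (Modified norm). *There are smooth functions $\chi_i$ from the sphere to $[0,1]$, each compactly supported in $\{\sigma_i>0\}$, and a smooth positive function $\mathcal N$ on $\mathbb R^N\setminus\{0\}$, homogeneous of degree one, with the following property. If*
$$\mathcal D_u(x)=\sum_i\big[\chi_i(u)h_i(u)x_i-B(1-\chi_i(u))|x_i|\big],$$
*then $\mathcal D_u(\nabla\mathcal N(u))\ge0$ for every unit vector $u$.*

*Proof.* **Step 1: the loss decreases.** The functions $\sigma_i$ and $\nabla L$ are bounded on the sphere. So Lemma A.14 gives $h_i\,\partial_iL\ge c_0(\partial_iL)^2$ wherever $\sigma_i>0$.

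Choose $\chi_i$ equal to $1$ on $\{\sigma_i\ge\delta\}$ and $0$ on $\{\sigma_i\le\delta/2\}$. Outside the set $\mathcal B=\{\min_i\sigma_i\le\delta\}$, we have $\mathcal D_u(\nabla L)\ge c_0|\nabla L|^2$.

Let $\omega=\max_i\sup_{\sigma_i\le\delta}|\partial_iL|$. By (b) and compactness, $\omega\to0$ as $\delta\to0$, while $|\nabla L|$ stays bounded away from zero on $\mathcal B$. On $\mathcal B$,
$$\mathcal D_u(\nabla L)\ge c_0(|\nabla L|^2-N\omega^2)-NB\omega.$$
Fix $\delta$ small enough. Then $\mathcal B$ is disjoint from $\mathcal C$, and on the whole sphere
$$\mathcal D_u(\nabla L)\ge\tfrac{c_0}2|\nabla L|^2. \tag{5}$$

**Step 2: cancelling the radial drift.** Near $\mathcal C$, every $\chi_i$ equals $1$, and Lemma A.14 gives
$$h=P\nabla L+O(|\nabla L|^2),\qquad P(u)=\psi'(0)\operatorname{diag}(1/\sigma_i(u))\succ0.$$
For $u\in\mathcal C$, let $H=\nabla^2L(u)$. Differentiating $\langle\nabla L(w),w\rangle=0$ gives $Hu=0$. On $u^\perp$, the matrix $H$ is the spherical Hessian, so by (a) its rank is locally constant on $\mathcal C$.

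Since $P\succ0$, the matrices $HPH$ and $H$ have the same range. Using the pseudoinverse, define
$$y(u)=-(HPH)^+HPu.$$
This is smooth on $\mathcal C$ and satisfies $HP(u+Hy)=0$. Extend $y$ smoothly to the sphere, and put $Q(w)=\langle y(u),\nabla L(u)\rangle$. On $\mathcal C$ we have $\nabla Q=Hy$.

The function $\langle u+\nabla Q,P\nabla L\rangle$ is smooth near $\mathcal C$ and vanishes on $\mathcal C$. Its derivative there in a direction $x$ is $\langle u+Hy,PHx\rangle=0$. It is therefore $O(\operatorname{dist}(u,\mathcal C)^2)$, which is $O(|\nabla L|^2)$ by (a). Hence, near $\mathcal C$,
$$\mathcal D_u(u+\nabla Q)\ge-C_0|\nabla L|^2. \tag{6}$$
Away from $\mathcal C$, the left side is bounded and $|\nabla L|$ is bounded below. So (6) holds everywhere after enlarging $C_0$.

**Step 3: combining the two.** Put $R=2C_0/c_0$ and $\mathcal N=r\,e^{Q+RL}$. On the sphere,
$$\nabla\mathcal N=e^{Q+RL}(u+\nabla Q+R\nabla L).$$
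The function $\mathcal D_u$ is positively homogeneous and superadditive, so (5) and (6) prove the claim. ∎

**Lemma A.6** (Averaging Adam's memory). *Let $A:\mathbb R^N\to\mathbb R$ be $C$-Lipschitz, and suppose it vanishes unless $r\ge c\rho$ and $\sigma_i(u)\ge c$. Then, for $T-k_T\le t<T$,*
$$\big|\mathbb E\big[A(w_t)(d_{t,i}-h_i(u_t))\big]\big|\le C\eta_t.$$

*Proof.* Extend the noise sequence independently to negative times, and put $w_j=w_0$ for $j<0$. By (2),
$$cT^{-p}\le\eta_t\le C(\log T)^p/\ell,\qquad \eta_{t-j}\le C(1+j)^p\eta_t\quad(0\le j\le t).$$
Thus, deterministically,
$$|w_t-w_{t-j}|\le C(1+j)^{p+1}\eta_t\qquad(j\ge0). \tag{7}$$

We write $M$ for any nonnegative random variable each of whose moments is bounded uniformly in $t$, $T$ and $j$. Define the history at frozen weights by
$$Y(u)=(G_i(u,\xi_{t-k}))_{k\ge0}.$$
Smoothness and Lemma A.13 give
$$\sup_{\sigma_i(u)\ge c}\big(\|Y(u)\|^{-1}+\|\partial_uY(u)\|\big)\le M. \tag{8}$$

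**Step 1: freezing the weights.** Work on the event $A(w_t)\ne0$. Let $x$ be the history in (3) multiplied by $r_t$, which does not change $F(x)$. Put $J=\lceil\log^2T\rceil$.

For $k\le J$, equation (7) and $r_t\ge c\rho$ give $|w_t-w_{t-k}|\le r_t/2$. Consequently,
$$|r_tg_{t-k,i}-G_i(u_t,\xi_{t-k})|\le C(1+|\xi_{t-k}|)(1+k)^{p+1}\eta_t/r_t.$$
Clipping changes a number $g$ by at most $|g|(|g|/T)^{2p}$. Here $|g_{t-k,i}|\le C(1+|\xi_{t-k}|)/r_t$ and $1/r_t\le C\sqrt T$. So clipping changes $x_k$ by at most
$$C(1+|\xi_{t-k}|)^{2p+1}T^{-p}\le C(1+|\xi_{t-k}|)^{2p+1}\eta_t.$$
For $k>J$ we have $|x_k|\le CT$. These terms contribute at most $MT\beta_2^{J/2}\le M\eta_t$ to $\|x-Y(u_t)\|$.

Since $r_t\le C$, the three bounds give $\|x-Y(u_t)\|\le M\eta_t/r_t$. The bias factor in (3) is $1+O(e^{-cT})$, and $|A(w)|\le Cr$. By (4) and (8),
$$|A(w_t)|\,\big|d_{t,i}-F(Y(u_t))\big|\le M\eta_t. \tag{9}$$

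**Step 2: decoupling the weights from the noise.** Let $X(w)=A(w)F(Y(u))$. Holding $w$ fixed, define
$$X_j(w)=\mathbb E[X(w)\mid\xi_t,\dots,\xi_{t-j}],\qquad X_{-1}(w)=\mathbb EX(w)=A(w)h_i(u),$$
and put $\Delta_j=X_j-X_{j-1}$.

Replace $\xi_{t-j}$ by an independent copy, producing $Y'$ and $X'$. Then $\Delta_j$ is the average of $X-X'$ over this copy and the older noise. Uniformly in $u$,
$$\|Y-Y'\|+\|\partial_uY-\partial_uY'\|\le M\beta_2^{j/2}.$$
By (4) and (8), the difference $F(Y)-F(Y')$ and its $u$-derivative are at most $M\beta_2^{j/2}$ on the support of $A$. A derivative in $w$ costs a factor $1/r$, which is cancelled by $|A|\le Cr$. Therefore
$$\mathbb E\operatorname{Lip}(\Delta_j)\le C\beta_2^{j/2}.$$
Since $\Delta_j(0)=0$, the series $\sum_j\Delta_j$ converges uniformly on bounded sets, almost surely and in mean. By martingale convergence its sum is $X-Ah_i$.

The iterate $w_{t-j}$ depends only on noise before time $t-j$. It is thus independent of the centered random function $\Delta_j$, and $\mathbb E\Delta_j(w_{t-j})=0$. By (7),
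$$\big|\mathbb E[X(w_t)-A(w_t)h_i(u_t)]\big|\le\sum_j\mathbb E|\Delta_j(w_t)-\Delta_j(w_{t-j})|\le C\eta_t\sum_j\beta_2^{j/2}(1+j)^{p+1}.$$
The sum is finite. Combining this with (9) proves the lemma. ∎

### A.4 Formal Statement and Proof of Theorem 3.1

Let $\varepsilon\sim\mathsf N(0,\Sigma)$, with $\Sigma\succ0$, be independent of training.

**Theorem A.7.**

1. *Work in the setting of Theorem A.3 or A.4. Let $\tilde b$ be any perturbed version of the other parameters such that $(w_T,\tilde b)$ is independent of $\varepsilon$. The laws of the functions computed by $(w_T+\gamma\varepsilon,\tilde b)$ and $(\varepsilon,\tilde b)$ are within total variation $CT^{-\nu/2}/\gamma$.*

*Now hold the other parameters fixed. Let $L$ be smooth, scale-invariant, nonconstant and Morse–Bott, with minimum $L^*$. Put $\widetilde L_T=\mathbb EL(w_T+\gamma\varepsilon)$ and $\mathcal E_T=\mathbb EL(w_T)-L^*$.*

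2. *In both settings, $\widetilde L_T\to\mathbb EL(\varepsilon)$ for every $\gamma>0$.*
3. *Uniformly in $\gamma$ and $T$, normalized SGD satisfies $\widetilde L_T-L^*\asymp\mathcal E_T+\min\{1,\gamma^2T^\nu\}$. In the setting of Theorem A.4, AdamW satisfies $\widetilde L_T-L^*\ge c\min\{1,\gamma^2T^\nu\}$.*
4. *For normalized SGD with $\mathcal E_T\asymp T^{-\beta}$, every budget minimizing $\widetilde L_T$ has order $\gamma^{-2/(\beta+\nu)}$ as $\gamma\to0$.*

*Proof.* Condition on $(w_T,\tilde b)$. By Pinsker's inequality, the laws of $w_T+\gamma\varepsilon$ and $\gamma\varepsilon$ are within total variation $|\Sigma^{-1/2}w_T|/(2\gamma)$. The blocks $\gamma\varepsilon$ and $\varepsilon$ compute the same function. Taking expectations proves part 1. Part 2 follows because $L$ is bounded.

For part 3, put $\tau=\gamma/r$. Expand $L$ on the symmetric event $|\tau\varepsilon|\le1/2$. Odd terms cancel, and the complement has probability $O(\tau^4)$. Uniformly in $u$,
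$$\mathbb EL(u+\tau\varepsilon)=L(u)+\tfrac12\tau^2\operatorname{Tr}(\Sigma\nabla^2L(u))+O(\tau^4). \tag{10}$$
At a global minimizer the Hessian is positive semidefinite. It is nonzero, since otherwise (a) would make the whole sphere critical. So the trace in (10) is at least $c$ on a neighborhood of the minimizers. Outside that neighborhood, $L-L^*\ge c$. In both regions, for $\tau$ below some $\tau_0$,
$$\mathbb EL(u+\tau\varepsilon)-L^*\asymp L(u)-L^*+\min\{1,\tau^2\}. \tag{11}$$
For $\tau\ge\tau_0$, the left side equals $\mathbb EL(u/\tau+\varepsilon)-L^*$. This is a positive continuous function of $u/\tau$ on a closed ball, so (11) holds there too.

For normalized SGD, substitute $r_T^2\asymp T^{-\nu}$. For AdamW, Markov's inequality gives $r_T^2\le CT^{-\nu}$ with probability at least $1/2$. This proves part 3.

For part 4, let $T_0=\gamma^{-2/(\beta+\nu)}$. Budgets near $T_0$ have perturbed excess loss $O(T_0^{-\beta})$, which tends to zero with $\gamma$. Any minimizer must therefore satisfy both $T^{-\beta}\le CT_0^{-\beta}$ and $\gamma^2T^\nu\le CT_0^{-\beta}$. Hence $T\asymp T_0$. ∎

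If $u_T$ converges to a global minimizer with Hessian $H$, then (10) and Theorem A.3 show that the sensitivity is asymptotic to $\gamma^2T^\nu\operatorname{Tr}(\Sigma H)/(2C_*)$ as $T\to\infty$ with $\gamma^2T^\nu\to0$. This is the doubling rule of Section 3.1.

### A.5 Formal Statement and Proof of Theorem 3.2

The two population losses are $L_{\rm pre}=|au-u^*|^2$ and $L_{\rm ft}=|au-2u^*|^2$.

**Pre-training.** Fix $a$ at its correct value $1$ and take $|w_0|=1$. Run (1) under Assumption A.1, with the normalized population gradient.

**Fine-tuning.** We index these steps by $k$, starting from the checkpoint. At step $k$, draw a fresh input $x_k$. Let
$$E_k=a_k\langle u_k,x_k\rangle-2\langle u^*,x_k\rangle$$
be the residual. Let $z_k$ be the projection of $x_k$ onto $u_k^\perp$, scaled to unit length. Normalizing each layer's gradient gives
$$a_{k+1}=a_k-\alpha_k\operatorname{sign}(E_k\langle u_k,x_k\rangle),\qquad w_{k+1}=w_k-\alpha_k\operatorname{sign}(a_kE_k)\,z_k,$$
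with $\operatorname{sign}0=1$. A *schedule* may choose $\alpha_k\ge0$ as any function of the task, the checkpoint and $x_0,\dots,x_k$.

**Theorem A.8.** *Let $T\to\infty$ and $N/T^\nu\to\infty$, and fine-tune for $K$ steps. The checkpoint has $L_{\rm pre}\le CT^{-\nu}$, and the following hold.*

1. *If $K\le T^\nu/(65C_*)$, then $\Pr(L_{\rm ft}\ge1/4)\to1$, uniformly over schedules.*
2. *If $K/T^\nu\to\infty$, then $\alpha_k=1/K$ gives $\mathbb EL_{\rm ft}\to0$.*
3. *If the checkpoint is first rescaled to unit norm, the conclusion of part 2 holds whenever $K\to\infty$.*

*Proof.* The recursion for $r_t$ does not involve $N$, so $r_T^2\sim C_*T^{-\nu}$. Lemma A.9 bounds the pre-training loss. Part 1 follows from Lemma A.10. Parts 2 and 3 follow from Lemmas A.9 and A.11, with $r=r_T$ and $r=1$ respectively. ∎

**Lemma A.9.** *The angle $\vartheta_T$ between $u_T$ and $u^*$ is at most $C\ell^{-1/2}$, with $C$ independent of $N$.*

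*Proof.* Each step moves along a great circle toward $u^*$, so $\vartheta_{t+1}=|\vartheta_t-\varphi_t|$.

By (2), $\Pi_k\ge c$ for $k\le2\ell$. For $k\le\ell$, it follows that
$$c/\ell\le\sum_{\ell<j\le2\ell}e_j^2\Pi_{j-1}\le r_{T-k}^2\le r_T^2/\Pi_k\le C/\ell.$$
Recall that $\sin\varphi_t=\eta_t/r_{t+1}$. By (2), each of the last $\lfloor\ell\rfloor$ angles is at most $C\ell^{-1/2}$, and their sum is at least $c\ell^{1/2}>\pi$. So at some step in this stretch $\varphi_t\ge\vartheta_t$. From then on $\vartheta$ stays below $C\ell^{-1/2}$. ∎

In the next two lemmas, fine-tuning starts from $a=1$ and a block of norm $r$, at angle $\vartheta$ from $u^*$. Given the past, $z_k$ is uniform on the unit sphere of $u_k^\perp$. Hence
$$|w_k|^2=r^2+\sum_{j<k}\alpha_j^2,\qquad \mathbb E\langle z_k,u^*\rangle^2\le\frac1{N-1}. \tag{12}$$

**Lemma A.10.** *If $K\le1/(64r^2)$, every schedule gives $L_{\rm ft}\ge1/4$ with probability at least $1-4K/(N-1)$.*

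*Proof.* By (12) and Markov's inequality, $\sum_{k<K}\langle z_k,u^*\rangle^2\le1/4$ with the stated probability. Work on this event.

If $|a_K|\le3/2$, then $L_{\rm ft}\ge(2-|a_K|)^2\ge1/4$.

Otherwise $\sum_k\alpha_k\ge1/2$, so $|w_K|^2\ge\sum_k\alpha_k^2\ge1/(4K)\ge16r^2$. By Cauchy–Schwarz,
$$|\langle u_K,u^*\rangle|\le\frac{r+\sum_k\alpha_k|\langle z_k,u^*\rangle|}{|w_K|}\le\frac14+\frac12.$$
Therefore $L_{\rm ft}\ge4(1-\langle u_K,u^*\rangle^2)\ge7/4$. ∎

**Lemma A.11.** *Let $\delta^2=\vartheta^2+\frac1{Kr^2}+\frac2{r\sqrt{N-1}}$. The constant rate $\alpha=1/K$ gives*
$$\mathbb EL_{\rm ft}\le20\sqrt\delta+8\delta^2+4/K.$$

*Proof.* For $k\le K$,
$$1-\langle u_k,u^*\rangle\le(1-\cos\vartheta)+\Big(1-\frac r{|w_k|}\Big)+\frac\alpha r\sum_{j<k}|\langle z_j,u^*\rangle|.$$
Put $D_k=|u_k-u^*|$. The left side is $D_k^2/2$, so (12) gives $\mathbb ED_k^2\le\delta^2$.

Next, write the residual as
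$$E_k=(a_k-2)\langle u_k,x_k\rangle+2\langle u_k-u^*,x_k\rangle.$$
Call step $k$ *bad* if $2|\langle u_k-u^*,x_k\rangle|\ge\sqrt\delta\,|\langle u_k,x_k\rangle|$. Project $x_k$ onto a plane containing $u_k$ and $u^*$. The angle between this projection and $u_k$ is uniform. On a bad step, its cosine has absolute value at most $2D_k/\sqrt\delta$. A step is therefore bad with probability at most $2\,\mathbb ED_k/\sqrt\delta\le2\sqrt\delta$.

On any other step with $|a_k-2|\ge\sqrt\delta$, the weight $a$ moves toward $2$. By induction,
$$|a_k-2|\le\max\{\sqrt\delta+\alpha,\ 1-k\alpha\}+2\alpha\cdot\#\{\text{bad steps before }k\}.$$
Thus $\mathbb E|a_K-2|\le5\sqrt\delta+1/K$. Finally, $|a_K-2|\le2$, so
$$L_{\rm ft}\le2(a_K-2)^2+8D_K^2\le4|a_K-2|+8D_K^2.$$
Taking expectations proves the lemma. ∎

### A.6 Technical Lemmas

**Lemma A.12.** *Under Assumption A.1, $\Pi_k\le\exp(-c(k/\ell)^{p+1})$ for all $k\le T$, and*
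$$\ell\sum_{k=1}^Te_k^2\,\Pi_{k-1}\to C_*.$$

*Proof.* Summing the lower bound in (2) over $j\le\min(k,cT)$ gives $\sum_{j\le k}e_j\ge c(k/\ell)^{p+1}$. This proves the first claim.

For fixed $x>0$ and $k=\lceil x\ell\rceil$,
$$\ell e_k\to\eta\kappa x^p,\qquad \Pi_{k-1}\to e^{-z(x)},\qquad z(x)=\frac{2\lambda\eta\kappa}{p+1}x^{p+1}.$$
By (2) and the first claim, $(\ell e_k)^2\Pi_{k-1}\le C(1+x)^{2p}\exp(-c(x-1)_+^{p+1})$. Dominated convergence shows that the limit of the sum is
$$\int_0^\infty(\eta\kappa x^p)^2e^{-z(x)}\,dx=\frac{\eta\kappa}{2\lambda}\int_0^\infty\Big(\frac{(p+1)z}{2\lambda\eta\kappa}\Big)^\nu e^{-z}\,dz=C_*.\qquad∎$$

**Lemma A.13.** *For independent $\xi_k\sim\mathsf N(0,I_n)$, the random variable*
$$\sup_{\mu\in\mathbb R,\ |v|=1}\big\|(\mu+\langle v,\xi_k\rangle)_{k\ge0}\big\|^{-1}$$
*has finite moments of every order.*

*Proof.* Pair up the first $2m$ terms, and use $y^2+y'^2\ge(y-y')^2/2$ to eliminate $\mu$. The squared norm is then at least $(1-\beta_2)\beta_2^{2m}\lambda_{\min}(W)$, where $W$ is a standard $n\times n$ Wishart matrix with $m$ degrees of freedom.

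Now $1/\lambda_{\min}(W)\le\operatorname{Tr}W^{-1}$. Each diagonal entry of $W^{-1}$ is the reciprocal of a chi-squared variable with $m-n+1$ degrees of freedom. Any given moment is finite once $m$ is large enough. ∎

**Lemma A.14.** *The function $\psi$ is odd and has a Lipschitz derivative. Moreover, $\psi'(0)>0$ and $\mu\psi(\mu)\ge c\min\{\mu^2,|\mu|\}$.*

*Proof.* Oddness follows from the symmetry of the noise. By (4) and Lemma A.13, we may differentiate under the expectation, and the derivative is Lipschitz. At $\mu=0$, the cross terms vanish by sign symmetry, leaving
$$\psi'(0)=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\left[\frac1{\|\zeta\|}\Big(1-\frac{(1-\beta_2)\beta_2^k\zeta_k^2}{\|\zeta\|^2}\Big)\right]>0.$$

Let $\mu>0$ and $x_k=\mu+\zeta_k$. Given the other entries, $x_k/\|x\|$ is an odd, strictly increasing function of $x_k$. Its expectation is therefore positive, and so $\psi(\mu)>0$.

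Finally, bounded convergence gives $\psi(\mu)\to F(1,1,\dots)=1$ as $\mu\to\infty$. Hence $\psi(\mu)/\min\{\mu,1\}$ is continuous and positive on $(0,\infty)$, with positive limits at both ends. It is therefore bounded away from zero. ∎
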